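\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\bB}{\mathbb B}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Convex QPs with block indicators: accuracy independent of constraint density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Block indicators with dense constraints}
\institute{}
\maketitle

\begin{abstract}
Bienstock and Chen gave an approximation algorithm for convex quadratic programs in which indicator variables switch blocks of continuous variables on and off. If the treewidth is $\omega$ and a constraint may involve $D$ blocks, reaching infeasibility $\epsilon$ costs their algorithm a factor $D^{2\omega+2}$. We replace $D$ by a polylogarithm, which yields a fixed-parameter algorithm for any fixed number of combinatorial constraints. The algorithm is deterministic, its output is superoptimal, and the exponents of $1/\epsilon$ and of the combinatorial supports do not increase. We also give a linear-time variant and hardness results.
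\end{abstract}

\section{Introduction}
The problems in this paper have $n$ continuous variables, split into $N$ \emph{blocks} $x[1],\dots,x[N]$, and one binary variable $z_i$ per block. With $y_i=(x[i],z_i)$, they read
\begin{subequations}
\begin{align}
[QIB]:\quad \min\ &\sum_{i=1}^N g_{0i}(y_i)\\
\text{s.t.}\quad &\sum_{i=1}^N g_{ri}(y_i)\in I_r,\quad 1\le r\le m,\label{eq:rows}\\
&y_i\in Y_i,\quad 1\le i\le N.
\end{align}
\end{subequations}
Here $g_{ri}(y_i)=x[i]^TQ^r_ix[i]+(c^r_i)^Tx[i]+v^r_iz_i$ with $Q^r_i\succeq0$. The set $Y_i$ imposes finite bounds on $x[i]$, requires $z_i\in\{0,1\}$, and forces $x[i]=0$ when $z_i=0$. The set $I_r$ is $(-\infty,p_r]$; for a linear constraint it may also be $\{p_r\}$. The input assigns a type to each constraint \eqref{eq:rows}:
\begin{enumerate}
\item \emph{Combinatorial} constraints have $g_{ri}=v^r_iz_i$ with $v^r_i\in\{0,1,-1\}$, and must hold exactly.
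\item \emph{Mixed-integer} constraints are unrestricted, and may be slightly violated. The \emph{infeasibility} is the distance from the left-hand side to $I_r$.
\end{enumerate}
This is the model of Bienstock and Chen \cite{BC}, with two small extensions. An equation counts as one constraint, and a block or a mixed-integer constraint need not contain continuous variables.

\begin{definition}[\cite{BC}]
Block $i$ and constraint $r$ are \emph{incident} if $g_{ri}$ has a nonzero coefficient, and $\bB^r$ is the set of blocks incident with $r$. The \emph{constraint-block intersection graph} $G$ has the constraints as vertices, with $r$ and $r'$ adjacent when $\bB^r\cap\bB^{r'}\neq\emptyset$.
\end{definition}

We assume that $m\ge1$ and that each $\bB^r$ is nonempty. Let $\omega$ be the treewidth of $G$, and put $k=\omega+1$ and $D=\max_r|\bB^r|$. Let $m_c$ be the number of combinatorial constraints and $\kappa$ their largest support, with $\kappa=1$ if there are none. An instance is \emph{normalized} if the bounds are $0\le x_j\le1$ and the absolute values of the coefficients in each mixed-integer constraint add up to $1$.

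The main theorem of \cite{BC} concerns normalized instances. It proves infeasibility or finds a superoptimal point that satisfies the combinatorial constraints and has infeasibility at most $D\epsilon$. To obtain infeasibility $\epsilon$ one must run it with accuracy $\epsilon/D$. Apart from single-block convex QCQPs, this takes time
\begin{equation}\label{eq:old}
O\big((n+m)\,(2D/\epsilon)^{2\omega+2}\,\kappa^{2\min\{m_c,\omega+1\}}\big).
\end{equation}
With dense constraints the bound is of order at least $N^{2\omega+2}$, even for constant $\epsilon$ and $m_c=0$. Our main result removes this dependence and allows a finer measure of error.

\begin{definition}{\bf Activity.}
The \emph{activity} of a constraint $r$ at $y$ is $\sum_i|g_{ri}(y_i)|$. Given a number $A_r>0$ for each mixed-integer constraint, $\cF(A)$ is the set of feasible points at which each such constraint has activity at most $A_r$.
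\end{definition}

In a normalized instance $A_r=1$ makes $\cF(A)$ the whole feasible set. Much smaller values often do so as well; if all terms of a constraint are nonnegative and $p_r>0$, one can take $A_r=p_r$.

As in \cite{BC}, we take a tree-decomposition as given and count the QCQPs separately, assuming that they are solved exactly. Arithmetic, rounding and array access have unit cost, and $C$ denotes an absolute constant.

\begin{theorem}\label{thm:main}
Given $0<\epsilon<1$ and $A$, a deterministic algorithm either proves that $\cF(A)=\emptyset$ or computes $\hat y\in\prod_iY_i$ that (a) has objective value no larger than that of any point of $\cF(A)$, (b) satisfies the combinatorial constraints, and (c) has infeasibility at most $\epsilon A_r$ in each mixed-integer constraint $r$. It solves at most $N(C\log^2(N+m)/\epsilon)^{\omega+1}$ single-block convex QCQPs, and otherwise takes time
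\begin{equation}\label{eq:new}
N^3\left(\frac{C\log^5(N+m)}{\epsilon}\right)^{2\omega+2}\kappa^{2\min\{m_c,\omega+1\}}.
\end{equation}
\end{theorem}

Each block is incident with at most $k$ constraints, so $m\le kN$. Also $(\ln X)^{10k}\le(10k/\gamma)^{10k}X^\gamma$ for $X\ge1$ and $\gamma>0$. Hence for every fixed $\gamma>0$, \eqref{eq:new} is at most
\begin{equation}\label{eq:fpt}
(2k)^{O(k)}\,N^{3+\gamma}\,\epsilon^{-2k}\,\kappa^{2\min\{m_c,k\}}.
\end{equation}
If $m_c$ or $\kappa$ is bounded, the degree in $N$ no longer depends on the treewidth. For small $D$, \eqref{eq:old} remains the better bound. Linear time is possible for every $D$ if we accept larger exponents.

\begin{theorem}\label{thm:linear}
For normalized instances and $A_r=1$, the conclusion of Theorem \ref{thm:main} can be reached with $N(C/\epsilon)^k$ single-block convex QCQPs and additional time $N(Ck/\epsilon)^{4k}\kappa^{2\min\{m_c,2k\}}$.
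\end{theorem}

In fixed-parameter time, the error cannot be reduced by a further power of $D$, and the factor involving $\kappa$ cannot be removed.

\begin{lemma}\label{lem:hard}
Assume $\mathrm{FPT}\ne\mathrm{W[1]}$. Let $\gamma>0$ and let $f$ be computable.
(i) No algorithm with running time $f(\omega,\kappa)$ times a polynomial in the input size finds, for every feasible normalized instance, a point of $\prod_iY_i$ that satisfies the combinatorial constraints and has infeasibility at most $D^{-\gamma}$.
(ii) Feasibility cannot be decided in time $f(\omega)$ times a polynomial, even if all constraints are combinatorial.
\end{lemma}

Treewidth has been used in several neighboring settings: polynomial optimization \cite{BM}, exact separable integer optimization \cite{DP}, and quadratic problems with indicators but no side constraints \cite{BFGK}. Brinkop et al.\ \cite{BCCJZ} compute superoptimal, nearly feasible solutions of integer programs with few rows or with $n$-fold structure. Section \ref{sec:ip} improves their result for nonnegative $n$-fold programs. Their bounds in terms of the largest coefficient are incomparable with ours.

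The closest technique is due to Lampis \cite{Lampis}, who rounds the counters of dynamic programs for graph problems and obtains running times with a factor $(\log n/\epsilon)^{O(\omega)}$. His deterministic algorithms first balance the tree-decomposition, which raises the width to $3\omega+2$ \cite{BH}. Balancing also works for QIB, and Theorem \ref{thm:linear} is a refinement of that approach, but it enlarges the exponents of both $1/\epsilon$ and $\kappa$. On unbalanced trees Lampis rounds sums of nonnegative integers at random. He analyzes caterpillars first and then general trees, a plan that we also follow.

Theorem \ref{thm:main} has two new ingredients. The first is a deterministic rule for discarding partial solutions whose errors stay small on an unbalanced tree. The second is a way to combine two tables at a cost of about $\epsilon^{-2}$ per constraint, although one table alone may already be that large. We borrow sketches from \cite{BC}, trimming from \cite{IK}, heavy paths from \cite{ST}, the hyperbolic cosine potential from \cite{Spencer}, and mean-preserving moves on a grid from approximate counting \cite{Morris} and numerical control \cite{KD}. We do not know whether the exponent $2\omega+2$ is optimal.

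After the preliminaries in Section \ref{sec:tw}, we give two applications in Section \ref{sec:appl}. Theorems \ref{thm:main} and \ref{thm:linear} are proved in Section \ref{sec:alg}, and Lemma \ref{lem:hard} in Section \ref{sec:hard}. Notation is collected in Section \ref{sec:gloss}.

\subsection{Tree-decompositions and open constraints}\label{sec:tw}
\begin{definition}{\bf Treewidth.}
A \emph{tree-decomposition} of $G$ is a tree whose nodes carry subsets of $V(G)$, called \emph{bags}. Each edge of $G$ must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The \emph{width} is the largest bag size minus one, and the \emph{treewidth} is the least possible width.
\end{definition}
We assume, as usual, that the given decomposition has $O(m)$ nodes.

\begin{definition}{\bf Open and closed constraints.}
Let $\beta$ be a set of blocks. A constraint $r$ is \emph{closed} at $\beta$ if $\bB^r\subseteq\beta$, and \emph{open} at $\beta$ if $\bB^r$ meets both $\beta$ and its complement.
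\end{definition}
In a rooted tree whose leaves are the blocks, $\beta_t$ denotes the set of leaves in the subtree of $t$, and ``at $t$'' means ``at $\beta_t$''. The next lemma is essentially the preprocessing step of \cite{BC}.

\begin{lemma}\label{lem:tree}
In time $O(Nk^{O(1)})$ one can build a rooted tree $T$ whose leaves are the blocks and whose other nodes have two children each, such that for each internal node at most $k$ constraints are open at one or both of its children.
\end{lemma}
\begin{proof}
Root the decomposition. The constraints incident with a block form a clique, so their subtrees intersect pairwise. The deepest of the roots of these subtrees therefore has the whole clique in its bag. Attach the block there as a leaf, with the clique as its bag; a block in no constraint is attached anywhere. Replace each node with more than two children by a binary tree of copies of itself. Delete the nodes with no block below them, and suppress those with one child. If $r$ is open at a child of $t$, then $t$ lies on the path between two blocks of $\bB^r$, so $r$ is in the bag of $t$. \qed
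\end{proof}

\section{Applications and Examples}\label{sec:appl}
\subsection{Portfolio optimization with a cardinality constraint}
One of the motivating examples in \cite{BC} is the factor model
\begin{align*}
\min\ &\sum_{h=1}^F\lambda_h\big((v^h)^Tx\big)^2+\sum_{j=1}^nd_jx_j^2-\mu^Tx\\
\text{s.t.}\ &Ex\le p,\quad \sum_jx_j=1,\quad x\in[0,1]^n,\quad \|x\|_0\le n_0,
\end{align*}
where $\lambda,d\ge0$. Let $E_1,\dots,E_R$ be the rows of $E$. We may assume that these rows and the $v^h$ are nonzero. Put $k=R+F+2$.

\begin{lemma}
If this problem is feasible, then in time $(2k)^{O(k)}\epsilon^{-2k}n^6$ one can compute $\hat x\in[0,1]^n$ with
\[
\|\hat x\|_0\le n_0,\qquad \Big|\sum_j\hat x_j-1\Big|\le\epsilon,\qquad E_r\hat x\le p_r+\epsilon\|E_r\|_\infty\quad\forall r,
\]
whose value exceeds the optimum by at most $8\epsilon\sum_h\lambda_h\|v^h\|_\infty^2$.
\end{lemma}
\begin{proof}
Following \cite{BC}, introduce variables $\phi_h$ and equations $(v^h)^Tx-\phi_h=0$, use $\lambda_h\phi_h^2$ in the objective, and make every variable a block. Impose $|\phi_h|\le\|v^h\|_\infty$. There are $k$ constraints, and only the cardinality constraint is combinatorial. Feasible points have $\|x\|_1=1$. So the activity is at most $1$ for the budget equation, $\|E_r\|_\infty$ for row $r$, and $2\|v^h\|_\infty$ for factor $h$.

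Apply Theorem \ref{thm:main} with these bounds. The QCQPs are univariate, so \eqref{eq:fpt} gives the running time. Replacing $\hat\phi_h^2$ by $((v^h)^T\hat x)^2$ increases it by at most $(4\epsilon+4\epsilon^2)\|v^h\|_\infty^2$. \qed
\end{proof}
Normalization divides the budget equation by $n$. To meet that equation within $\epsilon$, the bound \eqref{eq:old} therefore needs a factor $(n^2/\epsilon)^{2\omega+2}$.

\subsection{Integer programs with nonnegative matrices}\label{sec:ip}
Consider $\min\{c^Tx: Ex=p,\ 0\le x\le\bar x,\ x\in\bZ^n\}$, where $E\ge0$ and $\bar x$ is integral. Let $k-1$ be the treewidth of the graph in which two rows are adjacent when their supports meet.

\begin{lemma}
If this program is feasible, then in time $(2k)^{O(k)}\epsilon^{-2k}$ times a polynomial in the input size one can compute a superoptimal integer vector $0\le\hat x\le\bar x$ with $(1-\epsilon)p\le E\hat x\le(1+\epsilon)p$.
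\end{lemma}
\begin{proof}
A row with $p_r=0$ fixes its variables at zero and can be removed. Write $x_j$ as a weighted sum of $O(\log(\bar x_j+1))$ binary variables, with positive weights whose subset sums are exactly $0,\dots,\bar x_j$. Make each binary variable a block and declare all rows mixed-integer. No edge is added to the graph, and row $r$ has activity $p_r$ at every feasible point. Apply Theorem \ref{thm:main} with $A=p$. \qed
\end{proof}
An $n$-fold program with $s$ linking rows and diagonal blocks of size $s'\times t$ has $k\le s+s'$. For this case \cite[Theorem 2]{BCCJZ} gives the same guarantee in time doubly exponential in $(s/\epsilon)^{O(s)}(s't/\epsilon)^{O(t)}$. Our bound is polynomial in $1/\epsilon$ for fixed $k$, and $t$ is not a parameter.

\section{Algorithm}\label{sec:alg}
Scale the mixed-integer constraints so that $A_r=1$. Put
\[
H=6kN,\qquad L=\lceil\log_2(40H^2)\rceil.
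\]
Let $K$ be the least power of two with $K\ge18L/\epsilon$, and $M$ the least power of two with $M\ge128LK$. Thus $L=O(\log(N+m))$ and $M=O(L^2/\epsilon)$.

Let $N'$ be the least power of two with $N'\ge N$. Cut each of
\[
[0,1/N'],\ [1/N',2/N'],\ [2/N',4/N'],\ \dots,\ [1,2],
\]
and each of their negatives, into $K$ equal closed pieces. We call these pieces \emph{basic intervals}. There are $O(KL)=O(M)$ of them, and
\begin{equation}\label{eq:basic}
\text{a basic interval containing $a$ has length at most }(|a|+1/N)/K.
\end{equation}
When we group numbers by basic interval, ties are broken by a fixed rule.

\begin{definition}\label{def:sketch}
A {\bf sketch} for block $i$ consists of a value for $z_i$ and a basic interval $J_r$ for each incident mixed-integer constraint $r$. Its QCQP minimizes $g_{0i}$ over the points of $Y_i$ with that value of $z_i$, subject to $g_{ri}\le\max J_r$ for inequalities $r$ and $g_{ri}\in J_r$ for equations $r$.

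Each feasible sketch yields one {\bf option}, namely an optimal solution $\hat y_i$, with {\bf cost} $g_{0i}(\hat y_i)$. The {\bf load} of the option is $\max\{g_{ri}(\hat y_i),\min J_r\}$ in an incident mixed-integer constraint $r$, and $g_{ri}(\hat y_i)$ in any other constraint.
\end{definition}

\begin{definition}
A {\bf selection} $\xi$ on a set $\beta$ of blocks picks one option for each block of $\beta$. Its cost and its loads $a_r(\xi)$ are the sums of those of its options. Its {\bf signature} lists its loads in the combinatorial constraints open at $\beta$. It is {\bf admissible} if each constraint $r$ closed at $\beta$ satisfies $a_r(\xi)\in I_r$ in the combinatorial case, and $\dist(a_r(\xi),I_r)\le\epsilon$ in the mixed-integer case.
\end{definition}

The load of an option is at least $g_{ri}(\hat y_i)$, with equality for equations and for combinatorial constraints. So an admissible selection on all blocks gives a point that satisfies (b) and (c) of Theorem \ref{thm:main}, and whose objective value is the cost of the selection.

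\begin{lemma}\label{lem:ref}
For each $y^*\in\cF(A)$ there is a selection $\xi^*=(o_1^*,\dots,o_N^*)$ whose cost is at most the value of $y^*$, which satisfies all combinatorial constraints, and which for each mixed-integer constraint $r$ has
\[
\dist(a_r(\xi^*),I_r)\le\epsilon/2,\qquad \sum_i|a_r(o^*_i)|\le3/2.
\]
\end{lemma}
\begin{proof}
Take the option of a sketch with $z_i=z_i^*$ and $g_{ri}(y_i^*)\in J_r$ for all incident mixed-integer $r$. The point $y_i^*$ is feasible for this sketch, so the cost is at most $g_{0i}(y_i^*)$. The load lies in $J_r$. By \eqref{eq:basic} and the activity bound, $\sum_i|a_r(o_i^*)-g_{ri}(y_i^*)|\le2/K\le\epsilon/2$. \qed
\end{proof}

It remains to find an admissible selection that is no more expensive than the unknown $\xi^*$.

\subsection{Dynamic programming algorithm for admissible selections}\label{sec:dp}
Take the tree $T$ of Lemma \ref{lem:tree}. At each internal node, call one child with the most leaves \emph{heavy} and the other \emph{light}. The edges to heavy children partition the nodes into \emph{heavy paths}. We process these paths from the bottom up. For the top node $t$ of each path we compute a \emph{table} $\cT_t$ of admissible selections on $\beta_t$.

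Fix a heavy path $t_1,\dots,t_\ell=t$, where $t_1$ is a leaf. Let $s_1=t_1$, and for $j\ge2$ let $s_j$ be the light child of $t_j$. Set $\beta_{t_0}=\emptyset$, so that $\beta_{t_j}$ is the disjoint union of $\beta_{t_{j-1}}$ and $\beta_{s_j}$. We use the following notation.
\begin{itemize}
\item $\cL_1$ is the list of admissible options of block $t_1$, and $\cL_j=\cT_{s_j}$ for $j\ge2$.
\item $R_j$ is the set of mixed-integer constraints open at $t_{j-1}$ or at $s_j$. Thus $|R_j|\le k$.
\item $R=\bigcup_jR_j$.
\end{itemize}
A constraint closed at some $s_j$ is open at none of the nodes $s_{j'},t_{j'}$. Hence no member of $R$ is closed at any $s_j$.

\medskip\noindent{\bf Comment.} If we kept one cheapest selection per box of loads, we could lose a box width at every node of the path. Instead, each selection carries a nearby grid point, its center, and we record one scalar that measures the distance from the loads to the center. Exchanging two selections with the same center and nearly the same scalar does little harm. The center can be moved by unbiased rounding, so that only variances accumulate. Randomness occurs only in the analysis, because the algorithm tries every outcome.

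\begin{definition}
A {\bf unit} is a number $\sigma=2^i$, $i\in\bZ$, with $64/N\le M\sigma\le384$. A {\bf speed} is a number $b=4^i$, $i\in\bZ$, with $1/(192N)\le b\le1/8$. The {\bf mesh} of $b$ is $\delta(b)=\max\{\sqrt b,1/M\}$.
\end{definition}
There are $O(L)$ units and $O(L)$ speeds. Each mesh is a multiple of $1/M$ and is at most $1/2$.

\begin{definition}
A {\bf record} is a selection $\zeta$ together with labels for some mixed-integer constraints. The labels of $r$ are a unit $\sigma_r$, a {\bf center} $u_r\in\frac1M\bZ$ and a {\bf clock} $\tau_r\in\bZ_{\ge0}$. The {\bf offsets} and the {\bf potential} of the record are
\[
e_r=\frac{a_r(\zeta)}{\sigma_r}-u_r,\qquad \Psi=\sum_{r\text{ labeled}}2^{-\tau_r}\cosh e_r.
\]
We write $\bar e_r$ for $e_r$ rounded toward zero to a multiple of $1/M$.
\end{definition}

The \emph{level} of a real quantity is obtained by evaluating it within $1/2$ and rounding to a nearest integer. Two quantities of equal level differ by at most $2$. To \emph{trim} a list by a key is to keep one cheapest member for each value of the key.

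\medskip\noindent{\bf Processing a heavy path.} The list $\cP_0$ holds the empty selection, with no labels. For $j=1,\dots,\ell$, stage $j$ builds a list $\cP_j$ of admissible records on $\beta_{t_j}$, labeled at the mixed-integer constraints open at $t_j$. All choices below are enumerated.
\begin{enumerate}
\item \emph{Prepare.} Take a record of $\cP_{j-1}$. Give each unlabeled $r\in R_j$ any unit, center $0$ and clock $0$. Then, for each $r\in R_j$, choose a speed $b_r$, round $u_r$ up or down to a multiple of $\delta_r=\delta(b_r)$, and add $0$ or $1$ to $\tau_r$.
\item \emph{Trim.} Discard a record unless $|u_r|\le M$, $|e_r|\le L$ and $\tau_r\le L$ for all $r\in R_j$, and $\Psi$ has level at most $H+1$. Trim the others by the key
\[
(\text{signature},\ \sigma,\ b,\ \tau,\ u,\ \text{level of }\Psi).
\]
\item \emph{Shortlist.} Do the following once for each tuple $(\sigma,b,\tau,\bar e)$ that occurs among the remaining records. For $r\in R_j$ and $\xi\in\cL_j$ put
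\[
\theta_r=(1-4b_r)2^{-\tau_r}\sinh\bar e_r,\quad \nu_r(\xi)=\frac{a_r(\xi)}{\sigma_r},\quad \underline\nu_r(\xi)=\delta_r\Big\lfloor\frac{\nu_r(\xi)}{\delta_r}\Big\rfloor.
\]
Take those $\xi\in\cL_j$ with $|\nu_r(\xi)|\le Mb_r$ for all $r\in R_j$, and trim them by the key
\[
\big(\text{signature},\ \underline\nu(\xi),\ \text{level of }\theta^T(\nu(\xi)-\underline\nu(\xi))\big).
\]
The result is the \emph{shortlist} of the tuple.
\item \emph{Join.} Unite each remaining record with each $\xi$ on the shortlist of its tuple. For each $r\in R_j$, add $\underline\nu_r(\xi)$ or $\underline\nu_r(\xi)+\delta_r$ to $u_r$, and add $0$ or $1$ to $\tau_r$.
\item \emph{Close.} Discard the inadmissible records. Erase the speeds, and erase the labels of constraints closed at $t_j$. This gives $\cP_j$.
\end{enumerate}
To form $\cT_t$, take the selections in $\cP_\ell$ whose loads in the open mixed-integer constraints lie in $[-2,2]$. Trim them by the signature and the basic intervals of those loads.

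No constraint is open at the root, so its table has at most one member. We output that member, or report $\cF(A)=\emptyset$ if there is none.

\medskip\noindent{\bf Correctness.} The \emph{unbiased rounding} of a number $\nu$ to $\delta\bZ$ is the random variable with mean $\nu$ and values in $\{\delta\lfloor\nu/\delta\rfloor,\ \delta\lceil\nu/\delta\rceil\}$. Its variance is at most $\delta\cdot\dist(\nu,\delta\bZ)$. The first lemma covers one move of one center, in Step 1 or in Step 4.

\begin{lemma}\label{lem:move}
Let $b$ be a speed, $\delta=\delta(b)$ and $|\Delta|\le\min\{\delta,Mb\}$. Suppose that $\nu\in\frac1M\bZ$ or $|\nu|\le Mb$. Let $\tilde\nu$ be the unbiased rounding of $\nu$ to $\delta\bZ$, and put $\eta=\nu-\tilde\nu$. Independently, let $\chi=1$ with probability $8b$ and $\chi=0$ otherwise. Then for all real $e$ and $f$,
\begin{align}
\bE\big[2^{-\chi}\cosh(e+\Delta+\eta)\big]&\le\cosh e+(1-4b)\Delta\sinh\bar e,\label{eq:m1}\\
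\bE\big[2^{\chi}\cosh(f+\eta)\big]&\le\exp(9b)\cosh f.\label{eq:m2}
\end{align}
\end{lemma}
\begin{proof}
We first show that $\Delta^2\le b$ and $\bE\eta^2\le b$. This is immediate if $\delta=\sqrt b$. If $\delta=1/M$, then $\Delta^2\le\delta Mb=b$, and either $\eta=0$ or $\bE\eta^2\le\delta|\nu|\le b$.

For $|s|\le1$ we have $\exp(s)\le1+s+s^2$, and therefore
\begin{equation}\label{eq:taylor}
\cosh(e+s)\le(1+s^2)\cosh e+s\sinh e.
\end{equation}
Since $|\Delta+\eta|\le2\delta\le1$ and $\bE\eta=0$, it follows that
\[
\bE\cosh(e+\Delta+\eta)\le(1+2b)\cosh e+\Delta\sinh e\le(1+3b)\cosh e+\Delta\sinh\bar e.
\]
The second inequality uses $|\sinh e-\sinh\bar e|\le(\cosh e)/M$ and $|\Delta|\le Mb$. Multiplying by $\bE2^{-\chi}=1-4b$ gives \eqref{eq:m1}. Likewise \eqref{eq:taylor} gives $\bE\cosh(f+\eta)\le(1+b)\cosh f$. Since $\bE2^\chi=1+8b$, we get \eqref{eq:m2}. \qed
\end{proof}

The next lemma is the main step. It says that the error on an entire heavy path is a $1/K$ fraction of the weight below it.

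\begin{lemma}\label{lem:path}
Let $\xi_j\in\cL_j$ for $1\le j\le\ell$, and suppose that their union $\xi$ is admissible. For $r\in R$, let numbers $W_{rj}\ge1/N$ satisfy
\[
|a_r(\xi_j)|\le2W_{rj},\qquad W_r:=\sum_{j=1}^\ell W_{rj}\le3.
\]
Suppose that $\dist(a_r(\xi),I_r)\le\epsilon-W_r/K$ for each $r\in R$ closed at $t$. Then $\cP_\ell$ contains a record $\zeta$ with the signature of $\xi$ and no larger cost, such that $|a_r(\zeta)-a_r(\xi)|\le W_r/K$ for each mixed-integer constraint $r$ open at $t$.
\end{lemma}
\begin{proof}
For $r\in R$, let $\sigma_r$ be the unit with $64W_r\le M\sigma_r<128W_r$. Let $b_{rj}$ be the least integer power of $4$ with $M\sigma_rb_{rj}\ge2W_{rj}$. Then $1/(192N)\le b_{rj}\le W_{rj}/(8W_r)$. So $b_{rj}$ is a speed, and
\begin{equation}\label{eq:speeds}
|a_r(\xi_j)|/\sigma_r\le Mb_{rj},\qquad \sum_jb_{rj}\le1/8.
\end{equation}

We follow one record $\zeta$ through the algorithm, using the units $\sigma_r$ and, in stage $j$, the speeds $b_{rj}$. Let $\xi^\circ$ be the restriction of $\xi$ to the blocks currently covered by $\zeta$. For each labeled $r$, let $\Lambda_r$ start at $0$ and grow by $b_{rj}$ in Step 1 and again in Step 4 of stage $j$. By \eqref{eq:speeds}, $\Lambda_r\le1/4$. Define
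\[
f_r=\frac{a_r(\xi^\circ)}{\sigma_r}-u_r,\qquad \Phi=\sum_{r\text{ labeled}}2^{\tau_r}\exp(-9\Lambda_r)\cosh f_r.
\]
Note that $\Phi$ depends on the labels of $\zeta$ but not on its options. We maintain that $\zeta$ has the signature of $\xi^\circ$ and no larger cost, and that throughout stage $j$
\begin{equation}\label{eq:inv}
\Psi+\Phi\le(2k+4)j\le H.
\end{equation}

We first record what \eqref{eq:inv} implies. As $\exp(9/4)<10$, it gives $2^{-\tau_r}\cosh e_r\le H$ and $2^{\tau_r}\cosh f_r\le10H$. Hence $2^{\tau_r}\le10H$, and multiplying the two bounds gives $\exp(|e_r|+|f_r|)\le40H^2$. Together with \eqref{eq:speeds}, this yields
\begin{equation}\label{eq:bounded}
\tau_r\le L,\qquad |e_r|+|f_r|\le L,\qquad |u_r|\le M/8+L\le M.
\end{equation}
In particular,
\begin{equation}\label{eq:close}
|a_r(\zeta)-a_r(\xi^\circ)|=\sigma_r|e_r-f_r|\le128LW_r/M\le W_r/K.
\end{equation}

The record in $\cP_0$ has $\Psi+\Phi=0$. We show that stage $j$ can be passed with an increase of at most $2k+4$.

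\emph{Step 1.} A newly labeled constraint has no block in $\beta_{t_{j-1}}$, so it has $e_r=f_r=0$. These constraints add at most $2k$ to $\Psi+\Phi$. Now round each center without bias, and advance each clock independently with probability $8b_{rj}$. By Lemma \ref{lem:move} with $\nu=u_r$ and $\Delta=0$, neither $\Psi$ nor $\Phi$ increases in expectation; the factor $\exp(9b_{rj})$ is cancelled by the growth of $\Lambda_r$. So some outcome does not increase $\Psi+\Phi$. The algorithm generates this outcome, and we follow it.

\emph{Step 2.} By \eqref{eq:inv} and \eqref{eq:bounded}, our record passes the tests. Replace it by the record kept for its key. The cost does not increase, the signature and $\Phi$ are unchanged, and $\Psi$ grows by at most $2$.

\emph{Step 3.} By \eqref{eq:speeds}, $\xi_j$ is a candidate for the shortlist of our record. Let $\xi'$ be the member kept for its key. It has the signature of $\xi_j$ and no larger cost. Put $\Delta=\nu(\xi')-\nu(\xi_j)$. Equality of the keys gives $\theta^T\Delta\le2$.

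The numbers $\nu_r(\xi')$ and $\nu_r(\xi_j)$ lie in one interval $[\underline\nu_r,\underline\nu_r+\delta_r)$ with $\underline\nu_r\in\delta_r\bZ$. They are thus both negative or both nonnegative, and both have absolute value at most $Mb_{rj}$. Hence $|\Delta_r|\le\min\{\delta_r,Mb_{rj}\}$.

\emph{Step 4.} Join $\xi'$ to $\zeta$, while $\xi_j$ is added to $\xi^\circ$. Add to each $u_r$ the unbiased rounding $\tilde\nu_r$ of $\nu_r(\xi_j)$ to $\delta_r\bZ$, and advance the clocks at random as before. Since $\underline\nu(\xi')=\underline\nu(\xi_j)$, the algorithm generates every outcome. With $\eta_r=\nu_r(\xi_j)-\tilde\nu_r$, the offset $e_r$ becomes $e_r+\Delta_r+\eta_r$, and $f_r$ becomes $f_r+\eta_r$. By Lemma \ref{lem:move}, the expected increase of $\Psi+\Phi$ is at most $\theta^T\Delta\le2$. Follow an outcome with increase at most $2$.

\emph{Step 5.} The two selections just united are admissible. So we need only check the constraints $r$ that are open at both $t_{j-1}$ and $s_j$ and closed at $t_j$. For these, $a_r(\xi^\circ)=a_r(\xi)$. If $r$ is combinatorial, the matching signatures give $a_r(\zeta)=a_r(\xi)\in I_r$. If $r$ is mixed-integer, \eqref{eq:close} and the hypothesis give $\dist(a_r(\zeta),I_r)\le\epsilon$. Thus $\zeta$ survives. Its signature is determined by those of its two parts, so it equals that of $\xi^\circ$. Erasing labels removes positive terms from $\Psi+\Phi$.

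This proves the invariant. After stage $\ell$, \eqref{eq:close} gives the lemma. \qed
\end{proof}

Now fix $y^*\in\cF(A)$ and the selection $\xi^*$ of Lemma \ref{lem:ref}. Let $\xi^*_t$ be its restriction to $\beta_t$. For mixed-integer $r$ put
\[
W_r(t)=\sum_{i\in\beta_t}\big(|a_r(o_i^*)|+1/N\big),\qquad h(t)=1+\log_2|\beta_t|.
\]
Then $1/N\le W_r(t)\le3$ and $h(t)\le L$. By the choice of $K$,
\begin{equation}\label{eq:budget}
3h(t)W_r(t)/K\le\epsilon W_r(t)/6\le\min\{W_r(t),\ \epsilon/2\}.
\end{equation}

\begin{lemma}\label{lem:table}
Let $t$ be the top of a heavy path. Then $\cT_t$ contains a selection with the signature of $\xi^*_t$ and no larger cost, whose load in each mixed-integer constraint $r$ open at $t$ is within $3h(t)W_r(t)/K$ of $a_r(\xi_t^*)$.
\end{lemma}
\begin{proof}
We use induction on $|\beta_t|$. Let $\xi_1=\xi^*_{s_1}$, which lies in $\cL_1$ by Lemma \ref{lem:ref}. For $j\ge2$, let $\xi_j\in\cT_{s_j}$ be given by induction; since $s_j$ is light, $h(s_j)\le h(t)-1$. Let $\xi$ be the union of the $\xi_j$.

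Each $r\in R$ is either open at $s_j$ or has no block there. Therefore
\[
|a_r(\xi_j)-a_r(\xi^*_{s_j})|\le3(h(t)-1)W_r(s_j)/K\le W_r(s_j)\qquad(1\le j\le\ell).
\]
It follows that $|a_r(\xi_j)|\le2W_r(s_j)$ and, summing over $j$, that
\begin{equation}\label{eq:sum}
|a_r(\xi)-a_r(\xi^*_t)|\le3(h(t)-1)W_r(t)/K.
\end{equation}
If $r\in R$ is closed at $t$, then Lemma \ref{lem:ref}, \eqref{eq:budget} and \eqref{eq:sum} give $\dist(a_r(\xi),I_r)\le\epsilon-W_r(t)/K$. A combinatorial constraint that is closed at no $s_j$ has equal loads in $\xi$ and $\xi^*_t$. A constraint closed at some $s_j$ passes its test because $\xi_j$ is admissible. So $\xi$ is admissible, has the signature of $\xi_t^*$, and costs no more.

Apply Lemma \ref{lem:path} with $W_{rj}=W_r(s_j)$. The resulting $\zeta\in\cP_\ell$ satisfies
\[
|a_r(\zeta)-a_r(\xi_t^*)|\le(3h(t)-2)W_r(t)/K
\]
for each open mixed-integer $r$. By \eqref{eq:budget}, $|a_r(\zeta)|\le3/2+1/2=2$ and $|a_r(\zeta)|+1/N\le2W_r(t)$. Hence $\zeta$ takes part in the trimming that forms $\cT_t$. By \eqref{eq:basic}, the selection kept for its key has load within $2W_r(t)/K$ of $a_r(\zeta)$. \qed
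\end{proof}

\noindent{\bf Running time.}
\begin{lemma}\label{lem:time}
Once the options are known, the algorithm runs within the time \eqref{eq:new}.
\end{lemma}
\begin{proof}
The load of a combinatorial constraint takes at most $\kappa+1$ values. So there are at most $S=(\kappa+1)^{\min\{m_c,k\}}$ signatures at any node, and $|\cL_j|\le S\cdot O(M)^k$.

Fix a stage and a vector $b$ of speeds. Counting keys, the number of records left by Step 2 is at most
\[
S\cdot O(H)\cdot O(L^2)^k\prod_{r\in R_j}\frac{3M}{\delta_r}.
\]
Each of them has $\|\theta\|_1\le\Psi\le H+2$. Hence $\theta^T(\nu-\underline\nu)$ has $O(H)$ possible levels, and the size of a shortlist is at most
\[
S\cdot O(H)\prod_{r\in R_j}\Big(\frac{2Mb_r}{\delta_r}+2\Big).
\]
The mesh was chosen to balance these two products. Since $\delta_r^2\ge b_r$ and $\delta_r\ge1/M$,
\[
\frac{3M}{\delta_r}\Big(\frac{2Mb_r}{\delta_r}+2\Big)=\frac{6M^2b_r}{\delta_r^2}+\frac{6M}{\delta_r}\le12M^2.
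\]
Summing over the $O(L)^k$ choices of $b$, Step 4 creates at most $S^2H^2\,O(L^3M^2)^k$ records. Step 1 of the next stage multiplies this number by $O(L^2)^k$.

In Step 3 there are $O(L^4M)^k$ tuples, because each $\bar e_r$ has at most $2LM+1$ values. Each tuple needs one scan of $\cL_j$ and an array of $SH\,O(M)^k$ keys. All trimming is done with arrays indexed by the keys. Thus a stage handles at most $S^2H^2\,O(L^5M^2)^k$ objects and array cells.

A selection is stored by its cost, its loads in the open constraints, and pointers to its two parts. Hyperbolic functions are evaluated only on $[-L,L]$, where $O(L)$ Taylor terms give the accuracy needed for a level. So each object takes $O(kL)$ operations.

There are $2N-1$ stages in all. Substituting $H=6kN$ and $M=O(L^2/\epsilon)$ gives the total $N^3S^2\,O(L^{10}/\epsilon^2)^k$. Finally, $S^2\le4^k\kappa^{2\min\{m_c,k\}}$. \qed
\end{proof}

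\noindent\emph{Proof of Theorem \ref{thm:main}.} Any output is an admissible selection on all blocks, which gives (b) and (c). The algorithm does not depend on $y^*$. For every $y^*\in\cF(A)$, Lemmas \ref{lem:ref} and \ref{lem:table} show that the root table has a member whose cost is at most the value of $y^*$. This gives (a), and shows that an empty table certifies $\cF(A)=\emptyset$. Each block has $O(L^2/\epsilon)^k$ sketches, and Lemma \ref{lem:time} bounds the remaining work. \qed

\subsection{A linear-time variant}
We prove Theorem \ref{thm:linear} by tree contraction \cite{ADKP}, using higher precision in the later rounds, which have fewer merges.

Let $w_{ri}$ be the sum of the absolute values of the coefficients of $g_{ri}$, and put $w_r(\beta)=\sum_{i\in\beta}w_{ri}$. For mixed-integer $r$, normalization gives $|g_{ri}|\le w_{ri}$ and $\sum_iw_{ri}=1$. In Definition \ref{def:sketch}, replace the basic intervals by $\lceil4/\epsilon\rceil$ equal pieces of $[-w_{ri},w_{ri}]$. Each block now has $O(1/\epsilon)^k$ sketches. Lemma \ref{lem:ref} still holds, since the piece lengths add up to at most $\epsilon/2$ over the blocks. A selection on $\beta$ has load in $[-w_r(\beta),w_r(\beta)]$.

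\medskip\noindent{\bf Contraction.} Start with $T$. Each leaf holds its block, and each internal node holds the empty set. Suppose that the current tree has $l\ge2$ leaves. At least $l/2$ nodes have a leaf child, and at least $l/4$ of these have depths of the same parity. In one \emph{round}, contract each of the latter nodes with its two children. These triples are disjoint, and each contraction removes one leaf. So round $h=0,1,\dots$ starts with at most $(3/4)^hN$ leaves.

A contraction makes two merges: the set held by the parent is merged with that of a leaf child, and the result with that of the other child. By induction, a current leaf holds a set $\beta_t$, where $t$ is the highest node of $T$ contracted into it. A current internal node holds a set $\beta_t\setminus\beta_{t'}$, where the children of $t'$ are the highest nodes of its two current children. The intermediate set of a contraction is also a difference of this kind. A constraint open at $\beta_t\setminus\beta_{t'}$ is open at $t$ or at $t'$. So at most $2k$ constraints are open at any set that occurs.

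\medskip\noindent{\bf Tables.} Let $\rho=(7/8)^{1/(4k)}$ and $\epsilon_h=\epsilon(1-\rho)\rho^h/4$. A block starts with its admissible options, and an empty set with the empty selection. For a merge in round $h$ with result $\beta$, form all admissible unions of one member from each table. For each mixed-integer $r$ open at $\beta$, cut $[-w_r(\beta),w_r(\beta)]$ into $\lceil2/\epsilon_h\rceil$ equal pieces. Trim by the signature and the pieces containing the loads.

We claim that after round $h$ the table of each current set $\beta$ contains a selection with the signature of $\xi^*|_\beta$ and no larger cost, whose open mixed-integer loads differ from those of $\xi^*|_\beta$ by at most $2(\epsilon_0+\dots+\epsilon_h)w_r(\beta)$. Indeed, errors and weights add under a merge, and each of the two trimmings adds at most $\epsilon_h$ times the weight. The error never exceeds $2\sum_h\epsilon_h=\epsilon/2$. By Lemma \ref{lem:ref}, the union of the two selections being followed is therefore admissible. The claim, applied to the last table, gives (a), while admissibility gives (b) and (c).

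A table in round $h$ has at most $(\kappa+1)^{\min\{m_c,2k\}}(3/\epsilon_h)^{2k}$ members. The number of pairs examined is thus at most
\[
2N(\kappa+1)^{2\min\{m_c,2k\}}(3/\epsilon_0)^{4k}\sum_{h\ge0}(3/4)^h(8/7)^h.
\]
The series equals $7$, we have $\epsilon_0=\Omega(\epsilon/k)$, and each pair takes $O(k)$ operations. This proves Theorem \ref{thm:linear}. \qed

\section{W[1]-hardness}\label{sec:hard}
We reduce from \textsc{Unary Bin Packing}. Given positive integers $s_1,\dots,s_J$ and $U$ in unary, it asks whether items of sizes $s_j$ fit into $h$ bins of capacity $U$. Jansen, Kratsch, Marx and Schlotter \cite{JKMS} proved that it is W[1]-hard with parameter $h$. We may assume that $2\le h\le J$ and, after adding items of size $1$, that $\sum_js_j=hU$.

\medskip\noindent\emph{Proof of Lemma \ref{lem:hard}.} Let $P=(hU)^{\lceil1/\gamma\rceil}$. For each item $j$ and each bin, create a chain of $Ps_j$ blocks, each with one variable in $[0,1]$. There are three families of constraints.
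\begin{itemize}
\item Along a chain, each indicator is at most the preceding one.
\item For each item, the first indicators of its $h$ chains add up to at most $1$.
\item For each bin, the $PhU$ continuous variables in its chains add up to at least $PU$.
\end{itemize}
The first two families are combinatorial. The bin constraints are mixed-integer, and we normalize them by dividing by $D=PhU$. Deleting the $h$ bin constraints from $G$ leaves a forest. So $\omega\le h+1$ and $\kappa=h$, and the instance has polynomial size.

A packing fills every bin exactly, and gives a feasible point. Conversely, take a point that satisfies the combinatorial constraints and has infeasibility at most $D^{-\gamma}$. Assign an item to a bin when the first indicator of the corresponding chain is $1$. Each item is assigned at most once, and all other chains are zero. Since $D^\gamma>hU$, the continuous variables of each bin add up to at least $PU-D^{1-\gamma}>P(U-1)$. Each bin therefore receives total size at least $U$. As $\sum_js_j=hU$, the assignment is a packing. Running the supposed algorithm for its allotted time and checking the output would thus decide \textsc{Unary Bin Packing}. This proves (i).

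For (ii), take $P=1$ and write the bin constraints, unscaled, on the indicators. All constraints are then combinatorial, $\omega\le h+1$, and the instance is feasible exactly when a packing exists. \qed

\section{Glossary}\label{sec:gloss}
\noindent $a_r(\xi)$. The load of selection $\xi$ in constraint $r$.\\
$A_r$, $\cF(A)$. The activity bounds, and the feasible points that obey them.\\
$b_r$, $\delta_r$. A speed and its mesh $\max\{\sqrt{b_r},1/M\}$.\\
$\bB^r$, $D$. The blocks incident with $r$, and the largest size of such a set.\\
$\beta_t$. The blocks in the subtree of node $t$.\\
$e_r$, $\Psi$. The offsets and the potential of a record.\\
$f_r$, $\Phi$. Their counterparts for the target selection, used only in the analysis.\\
$H$, $L$, $K$, $M$. The parameters fixed at the start of Section \ref{sec:alg}.\\
$k$. The treewidth plus one.\\
$\kappa$, $m_c$. The largest support and the number of combinatorial constraints.\\
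$\cL_j$, $\cP_j$, $R_j$. The input list, output list and labeled constraints of stage $j$.\\
$\sigma_r$, $u_r$, $\tau_r$. The unit, center and clock of constraint $r$ in a record.\\
$\cT_t$. The table at the top $t$ of a heavy path.

\end{document}
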